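# Pathwise Monotonicity Conditions Characterize the Solvability of Perturbed Variational Inequalities for Bounded Continuous Mappings in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

We introduce pathwise versions of Brezis pseudomonotonicity and of the classes $(S_+)$ and $(P)$, in which continuous paths take the place of sequences. Using a form of the KKM lemma that produces a path, we solve mixed variational inequalities on bounded closed convex subsets of reflexive Banach spaces for all bounded demicontinuous pathwise pseudomonotone mappings. For bounded continuous $T$ and $B$ we also obtain converses. The problem for $T+B$ is solvable for every $B$ of class $(S_+)$ if and only if $T$ is pathwise of class $(P)$, and for every $B$ of class $(P)$ if and only if $T$ is pathwise of class $(S_+)$. If $T$ is of type $(M)$, it is solvable for every pseudomonotone $B$ if and only if $T$ is pathwise pseudomonotone. For $\kappa\ge0$, the mapping $(1+\|x\|^2)x-\kappa x^3$ on $\ell^2$ is pseudomonotone only when $\kappa\le1$, whereas all of these perturbed problems are solvable exactly when $\kappa\le2$.

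## 1. Introduction

Obstacle problems, contact problems and many equilibrium models lead to variational inequalities in infinite-dimensional spaces. Continuity of the mapping does not give a solution in such spaces, even on a bounded closed convex set. Browder [1] and Hartman and Stampacchia [2] showed that monotonicity can replace the missing compactness. Much of the later existence theory, for variational and variational-like inequalities alike, asks how far monotonicity can be weakened.

Chen [3] studied semimonotone mappings, and Fang and Huang [4] allowed a homogeneous error term $\alpha$ in the monotonicity inequality. Kutbi and Sintunavarat [5] required only that $\alpha$ vanish to first order along rays. For the standard kernel $\eta(y,x)=y-x$, every uniformly continuous mapping satisfies their definition (Remark 4). For such mappings, existence therefore rests on their further assumption that $\alpha$ is weakly lower semicontinuous, which makes the sets in the KKM argument weakly closed. That assumption leads back to pseudomonotonicity in the sense of Brezis [6] (Lemma 5). For bounded linear operators on a Hilbert space nothing weaker will do: Ernst and Théra [7] proved that solvability on all bounded closed convex sets, for all right-hand sides, is equivalent to pseudomonotonicity.

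In this paper we show that nonlinear mappings behave differently. We replace closedness in the KKM argument by connectedness, and prove that approximate solutions can be chosen along one continuous path. It is then enough that *one* sequence on this path satisfies the conclusion of Brezis. This gives an existence theorem for bounded demicontinuous mappings in reflexive spaces which strictly extends the pseudomonotone case (Theorem 11).

Our main result, Theorem 16, shows that the pathwise conditions are exact. For a bounded continuous mapping on a bounded closed convex set, they are necessary and sufficient for solvability under all bounded continuous perturbations of class $(S_+)$, or of class $(P)$. The same holds for pseudomonotone perturbations if the mapping is of type $(M)$. The result carries over to variational-like inequalities under convexity and differentiability assumptions on $\eta$. In Section 5 we compute a sharp solvability threshold for a cubic mapping. It follows that the theorem of Ernst and Théra does not extend to polynomial mappings.

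Two older ideas enter the proofs. Our KKM lemma continues, through all dimensions, the path-following proof of Sperner's lemma [8, 9]. The converse starts from Klee's fixed-point-free map along a closed ray [10]. There is also an analogy with the work of Bahri [11] in critical point theory, where compactness is tested along flow lines. Our mappings need not be gradients, and no flow is used.

## 2. Preliminaries

Throughout, $E$ is a real reflexive Banach space, $K\subset E$ is nonempty, closed and convex, and $\rightharpoonup$ denotes weak convergence. A mapping $T:K\to E^*$ is *bounded* if it is bounded on bounded sets. It is *demicontinuous* if it is norm-to-weak continuous, and *continuous* if it is norm-to-norm continuous.

Let $\Gamma(K)$ be the set of proper convex lower semicontinuous functions $K\to\mathbb R\cup\{\infty\}$. For $f\in\Gamma(K)$, we write $\mathrm{VI}(T,f)$ for the problem

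$$
\text{find } x\in\operatorname{dom}f \text{ such that } \langle Tx,y-x\rangle+f(y)-f(x)\ge0,\quad\forall y\in K. \tag{1}
$$

Problems on closed convex subsets of $K$ are included by means of indicator functions.

**Definition 1** (see [6] and [12, Chapter 27]). For a sequence $x_n\rightharpoonup x$ in $K$, consider the hypothesis

$$
\limsup_n\,\langle Tx_n,x_n-x\rangle\le0 \tag{2}
$$

and the three conclusions

$$
\|x_n-x\|\to0, \tag{3}
$$

$$
\liminf_n\,\langle Tx_n,x_n-y\rangle\ge\langle Tx,x-y\rangle,\quad\forall y\in K, \tag{4}
$$

$$
\langle Tx_n,x_n-x\rangle\to0. \tag{5}
$$

The mapping $T$ is *of class $(S_+)$*, *pseudomonotone*, or *of class $(P)$* if (2) always implies (3), (4), or (5), respectively. It is *of type $(M)$* if (2) and $Tx_n\rightharpoonup p$ imply $p=Tx$.

*Remark 2.* If $T$ is bounded and demicontinuous, then (3) implies (4). Also, (2) and (4) imply (5). So for such mappings the three classes increase in the order listed. By passing to subsequences, $T$ is of class $(P)$ if and only if $\liminf_n\langle Tx_n,x_n-x\rangle\ge0$ whenever $x_n\rightharpoonup x$. Every weakly sequentially continuous mapping is of type $(M)$.

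**Definition 3** (see [5], with $\eta(y,x)=y-x$). Let $\alpha:E\to\mathbb R$ be such that $\alpha(tz)$ and $\frac{d}{dt}\alpha(tz)$ tend to $0$ as $t\to0^+$, for each $z\in E$. Then $T$ is *weakly relaxed $\alpha$-monotone* if

$$
\langle Tx-Ty,x-y\rangle\ge\alpha(x-y),\quad\forall x,y\in K. \tag{6}
$$

*Remark 4.* Let $T$ be uniformly continuous, with a continuous nondecreasing modulus $\omega$. Then Definition 3 holds with $\alpha(z)=-\int_0^{2\|z\|}\omega(r)\,dr$, because $\alpha(z)\le-\|z\|\,\omega(\|z\|)$.

The next lemma is the usual Minty argument. It covers weakly relaxed semimonotone mappings and, when $A$ does not depend on its first variable, weakly relaxed monotone ones.

**Lemma 5.** *Let $A:K\times K\to E^*$. Suppose that every $A(u,\cdot)$ is demicontinuous and weakly relaxed $\alpha$-monotone, with one weakly lower semicontinuous $\alpha$, and that every $A(\cdot,v)$ is weak-to-norm sequentially continuous. Then $Tx=A(x,x)$ is pseudomonotone.*

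*Proof.* Let $x_n\rightharpoonup x$ satisfy (2). For $y\in K$ and $0<t<1$, put $y_t=x+t(y-x)$. By (6),

$$
t\langle Tx_n,x_n-y\rangle\ge\langle A(x_n,y_t),x_n-y_t\rangle+\alpha(x_n-y_t)-(1-t)\langle Tx_n,x_n-x\rangle .
$$

Hence

$$
\liminf_n\,\langle Tx_n,x_n-y\rangle\ge\langle A(x,y_t),x-y\rangle+\frac{\alpha(t(x-y))}{t}.
$$

The last term tends to $0$ as $t\to0^+$, by the mean value theorem. This gives (4). □

We shall use two known results.

**Lemma 6** (see [13, Theorem 16.4]). *Let an open cover of the polyhedron of a simplicial complex, finite or infinite, be given. Then the complex has a subdivision in which the closed star of each vertex lies in a member of the cover.*

Here a set is open if its intersection with each simplex is relatively open. In a subdivision, each original simplex is a union of finitely many new ones.

**Lemma 7** (see [14, 15]). *The space $E$ has an equivalent norm for which $E$ and $E^*$ are locally uniformly convex. For this norm:*

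(a) *there is a continuous $j:E\setminus\{0\}\to E^*$ with $\|j(u)\|=1$ and $\langle j(u),u\rangle=\|u\|$;*

(b) *$u_n\rightharpoonup u$ and $\|u_n\|\to\|u\|$ imply $\|u_n-u\|\to0$.*

## 3. Variational Inequality Problems with Pathwise Pseudomonotone Mappings

This section defines the new classes and proves the existence theorems, first for bounded and then for unbounded sets.

**Definition 8.** A *path* is a bounded norm-continuous map $\gamma:[0,\infty)\to K$. A *tail sequence* of $\gamma$ is a weakly convergent sequence $x_n=\gamma(t_n)$ with $t_n\to\infty$. The path is *nonpositive for $T$* if all of its tail sequences satisfy (2). It is an *escape path for $T$* if all of them satisfy (2) with strict inequality.

The mapping $T$ is *pathwise of class $(S_+)$*, *pathwise pseudomonotone*, or *pathwise of class $(P)$* if every nonpositive path has at least one tail sequence satisfying (3), (4), or (5), respectively.

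*Remark 9.* (1) Every path has tail sequences, because $E$ is reflexive. So each classical condition implies its pathwise version.

(2) The mapping $T$ is pathwise of class $(P)$ if and only if it has no escape path. Indeed, a tail sequence with equality in (2) has a subsequence satisfying (5).

(3) If $T$ is bounded, of type $(M)$ and pathwise of class $(P)$, then it is pathwise pseudomonotone. Indeed, a tail sequence satisfying (5) has a subsequence with $Tx_n\rightharpoonup Tx$, and this subsequence satisfies (4).

Let $\Delta$ be the set of finitely supported probability vectors $\lambda=(\lambda_1,\lambda_2,\dots)$. Let $\Delta_n$ be the $(n-1)$-dimensional simplex of those supported in $\{1,\dots,n\}$. A subset of $\Delta$ is open if its intersection with every $\Delta_n$ is relatively open.

**Lemma 10** (pathwise KKM lemma). *Let $V_1,V_2,\dots$ be an open cover of $\Delta$ with $V_i\subset\{\lambda:\lambda_i>0\}$ for every $i$. Then there is a map $\lambda:[0,\infty)\to\Delta$, affine on each interval $[k,k+1]$, such that for every $i$ we have $\lambda(t)\in V_i$ for all sufficiently large $t$.*

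*Proof.* Subdivide $\Delta$ as in Lemma 6. From now on, "simplex" means a simplex of this subdivision. Give each vertex $v$ a label $i$ such that the closed star of $v$ lies in $V_i$. Then the $i$th coordinate of $v$ is positive. In particular, vertices in $\Delta_n$ have labels at most $n$.

For $n\ge1$, a *room of level $n$* is an $(n-1)$-simplex in $\Delta_n$ whose labels include $1,\dots,n-1$. A *door of level $n$* is an $(n-1)$-simplex in $\Delta_{n+1}$ whose labels are $1,\dots,n$. Form a bipartite graph with the rooms on one side and the doors on the other; a simplex may occur on both sides. Join a door to a room if the door equals the room or is a facet of it.

Every door has degree two. To see this, note that a door of level $n$ has, for each $i\le n$, a vertex with positive $i$th coordinate. So the only facet of $\Delta_{n+1}$ that can contain it is $\Delta_n$. If it lies in $\Delta_n$, then it is itself a room, and it is a facet of exactly one $n$-simplex in $\Delta_{n+1}$. Otherwise it is not a room, and it is a facet of exactly two such $n$-simplices. In both cases these $n$-simplices are rooms of level $n+1$.

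Every room of level $n\ge2$ also has degree two. If it carries the label $n$, then it is itself a door, and exactly one of its facets is a door. If not, exactly one label is repeated, and exactly two of its facets are doors. The only room of level $1$ is the point $\Delta_1$, and it has degree one.

The component of this last room is therefore an infinite sequence

$$
\sigma_0,\ \delta_0,\ \sigma_1,\ \delta_1,\ \dots
$$

of alternating rooms and doors, in which no room is repeated. There are finitely many rooms of each level, so the level of $\sigma_k$ tends to infinity.

Choose $\lambda(k)\in\delta_k$ and interpolate affinely. Since $\delta_k\cup\delta_{k+1}\subset\sigma_{k+1}$, we have $\lambda([k,k+1])\subset\sigma_{k+1}$. By the choice of labels, a room of level $n$ lies in $V_1\cap\dots\cap V_{n-1}$. The conclusion follows. □

**Theorem 11.** *Let $K$ be a nonempty bounded closed convex subset of a real reflexive Banach space $E$. Suppose that $T:K\to E^*$ satisfies the following conditions:*

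(a) *$T$ is bounded and demicontinuous;*

(b) *$T$ is pathwise pseudomonotone.*

*Then $\mathrm{VI}(T,f)$ is solvable for every $f\in\Gamma(K)$.*

*Proof.* *Step 1: reduction to separable $K$.* For $p\in E^*$, the function $\langle p,\cdot\rangle+f$ attains its minimum $m(p)$ over $K$ at some point $y(p)$. Put $D_0=\{y(0)\}$. Given $D_k$, let $Y_k$ be the rational linear span of $T(D_k)$. Let $D_{k+1}$ be the set of rational convex combinations of points of $D_k\cup\{y(p):p\in Y_k\}$.

Let $K_0$ and $Y$ be the closures of $\bigcup_kD_k$ and $\bigcup_kY_k$. Then $K_0$ is separable, closed and convex. Since $Y$ is a weakly closed subspace and $T$ is demicontinuous, $T(K_0)\subset Y$.

Let $m_0(p)$ be the minimum of $\langle p,\cdot\rangle+f$ over $K_0$. The Lipschitz functions $m$ and $m_0$ agree on $\bigcup_kY_k$, and hence on $Y$. A solution $x$ of the problem on $K_0$ thus satisfies

$$
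\langle Tx,x\rangle+f(x)=m_0(Tx)=m(Tx),
$$

so it solves (1). Conditions (a) and (b) pass to $K_0$. We may therefore assume that $K$ is separable.

*Step 2: a path of approximate solutions.* Choose a countable $D\subset\operatorname{dom}f$ such that $\{(y,f(y)):y\in D\}$ is dense in the graph of $f$ over $\operatorname{dom}f$. Let $y_1,y_2,\dots$ list the points of $D$, each infinitely often. For $\lambda\in\Delta$, put $x(\lambda)=\sum_k\lambda_ky_k$ and

$$
h_i(\lambda)=\langle Tx(\lambda),y_i-x(\lambda)\rangle+f(y_i)-\sum_k\lambda_kf(y_k).
$$

Each $h_i$ is continuous on every $\Delta_n$, and $\sum_i\lambda_ih_i(\lambda)=0$. Hence the sets

$$
V_i=\{\lambda\in\Delta:\lambda_i>0,\ h_i(\lambda)>-1/i\}
$$

form an open cover of $\Delta$.

Take $\lambda(t)$ from Lemma 10 and put $\gamma(t)=x(\lambda(t))$. This is a path in $\operatorname{dom}f$. By the convexity of $f$, for each $i$ and all large $t$,

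$$
\langle T\gamma(t),\gamma(t)-y_i\rangle+f(\gamma(t))<f(y_i)+1/i .
$$

Since each point of $D$ occurs infinitely often, we obtain

$$
\limsup_{t\to\infty}\big[\langle T\gamma(t),\gamma(t)-y\rangle+f(\gamma(t))\big]\le f(y) \tag{7}
$$

for $y\in D$. As $T$ is bounded, the choice of $D$ gives (7) for all $y\in\operatorname{dom}f$.

*Step 3: passage to the limit.* Let $x_n\rightharpoonup x$ be any tail sequence of $\gamma$. By (7) and the boundedness of $T$ and $K$, the numbers $f(x_n)$ are bounded above. Thus $f(x)\le\liminf_nf(x_n)<\infty$. Taking $y=x$ in (7), we get

$$
\limsup_n\,\langle Tx_n,x_n-x\rangle\le f(x)-\liminf_nf(x_n)\le0 .
$$

So $\gamma$ is nonpositive. By (b), some tail sequence $x_n\rightharpoonup x$ satisfies (4). For this sequence and every $y\in\operatorname{dom}f$, (7) gives

$$
\langle Tx,x-y\rangle+f(x)\le\liminf_n\,\langle Tx_n,x_n-y\rangle+\liminf_nf(x_n)\le f(y).
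$$

Hence $x$ solves (1). □

**Corollary 12.** *Let $K$ be bounded, and let $T,B:K\to E^*$ be bounded and demicontinuous. Suppose that one of the following conditions holds:*

(a) *$T$ is pathwise of class $(P)$ and $B$ is of class $(S_+)$;*

(b) *$T$ is pathwise of class $(S_+)$ and $B$ is of class $(P)$;*

(c) *$T$ is pathwise pseudomonotone and $B$ is pseudomonotone.*

*Then $T+B$ is pathwise pseudomonotone, and $\mathrm{VI}(T+B,f)$ is solvable for every $f\in\Gamma(K)$.*

*Proof.* In each case $B$ is of class $(P)$. By Remark 2, a path that is nonpositive for $T+B$ is therefore nonpositive for $T$. Let $x_n\rightharpoonup x$ be the tail sequence supplied by the assumption on $T$. In each case it satisfies (5) for $T$, and hence (2) for $B$.

In cases (a) and (b) we get $\|x_n-x\|\to0$, which gives (4) for $T+B$. In case (c), (4) holds for both $T$ and $B$, and so for their sum. Theorem 11 now applies. □

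For unbounded sets we use the weak coercivity condition of [5].

**Theorem 13.** *Let $K$ be unbounded, let $f\in\Gamma(K)$, and let $T:K\to E^*$ be bounded, demicontinuous and pathwise pseudomonotone. Suppose that there is $x_0\in\operatorname{dom}f$ such that*

$$
\langle Tx,x_0-x\rangle+f(x_0)-f(x)<0 \tag{8}
$$

*for all $x\in K$ of sufficiently large norm. Then $\mathrm{VI}(T,f)$ is solvable.*

*Proof.* Choose $R>\|x_0\|$ such that (8) holds for $\|x\|\ge R$. Theorem 11 gives a solution $x$ on $K_R=\{y\in K:\|y\|\le R\}$, and (8) forces $\|x\|<R$. For $y\in K$ and small $t>0$, the point $x+t(y-x)$ lies in $K_R$. Testing with this point, using the convexity of $f$ and dividing by $t$, we obtain (1). □

*Remark 14.* For bounded demicontinuous mappings, Theorems 11 and 13 extend the existence theorem for pseudomonotone variational inequalities [6]. By Lemma 5, they also extend Theorems 12 and 15 of [5] for such mappings and the standard kernel. Section 5 shows that the class of mappings is strictly larger.

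## 4. Variational and Variational-Like Inequality Problems with Perturbed Mappings

In this section $K$ is bounded and $T$ is bounded and continuous. We show that a single path violating the pathwise condition $(S_+)$ or $(P)$ yields an unsolvable perturbed problem.

**Theorem 15.** *Let $K$ be bounded and let $T:K\to E^*$ be bounded and continuous. Suppose that $\gamma$ is a nonpositive path for $T$ with no norm-convergent tail sequence. Then there is a bounded continuous $B:K\to E^*$ of class $(P)$ such that $\mathrm{VI}(T+B,0)$ has no solution. If $\gamma$ is an escape path, then $B$ can be chosen of class $(S_+)$.*

*Proof.* The statement is unaffected by passing to an equivalent norm, so we use the norm of Lemma 7.

*Step 1: we may assume that $\gamma$ is injective.* The mapping $T$ is continuous at each point of the compact set $\gamma([k,k+1])$. Hence a sufficiently fine piecewise affine interpolant $\beta$ of $\gamma$ satisfies

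$$
\|\beta(t)-\gamma(t)\|+\|T\beta(t)-T\gamma(t)\|\le\frac1{k+1},\qquad t\in[k,k+1],\quad k=0,1,\dots
$$

The path $\beta$ inherits the hypotheses on $\gamma$. Let $I_0,I_1,\dots$ be its consecutive segments. Since $\beta$ has no norm-convergent tail sequence, a compact set meets $I_k$ for only finitely many $k$.

Put $k_0=0$, and let $k_{i+1}$ be the largest $k$ with $I_k\cap I_{k_i}\ne\emptyset$. Then $k_{i+1}>k_i$, and $I_{k_i}\cap I_{k_l}=\emptyset$ for $l\ge i+2$. Choose $a_0\in I_0$, and let $a_{i+1}$ be the point of $I_{k_i}\cap I_{k_{i+1}}$ nearest to $a_i$. Then

$$
[a_i,a_{i+1}]\subset I_{k_i},\qquad [a_i,a_{i+1}]\cap I_{k_{i+1}}=\{a_{i+1}\},
$$

and $a_i\ne a_{i+1}$ for $i\ge1$. So the polygonal path through $a_1,a_2,\dots$ is injective. Its tail sequences are tail sequences of $\beta$. We replace $\gamma$ by this path.

*Step 2: construction of $B$.* The map $\gamma$ is now injective and proper, so it is a homeomorphism onto a closed subset of $K$. By Tietze's theorem, there is a continuous $r:K\to[0,\infty)$ with $r(\gamma(t))=t$. Writing $a^+=\max\{a,0\}$, define

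$$
\begin{aligned}
d(x)&=(2+r(x))\big(\|x-\gamma(r(x))\|+\|Tx-T\gamma(r(x))\|\big),\\
s(x)&=(1+r(x))\,(1-2d(x))^+,\\
\theta(x)&=\min\{1,(2d(x)-1)^+\}.
\end{aligned}
$$

These functions are continuous, and

$$
0\le s\le1+r,\qquad s\,\theta=0,\qquad \theta(x)<1\ \Longrightarrow\ d(x)<1 . \tag{9}
$$

The map $F(x)=\gamma(s(x))$ has no fixed point. Indeed, a fixed point would have the form $\gamma(t)$, whereas $F(\gamma(t))=\gamma(t+1)$.

Let $M=\sup_K\|Tx\|$, and put

$$
\rho(x)=M\theta(x)+\frac1{1+s(x)},\qquad
Bx=\rho(x)\,j(x-F(x))-(1-\theta(x))\,T\gamma(r(x)). \tag{10}
$$

The mapping $B$ is bounded and continuous.

*Step 3: there is no solution.* Fix $x\in K$ and let $q=Tx-(1-\theta(x))T\gamma(r(x))$. If $\theta(x)<1$, then (9) gives

$$
\|Tx-T\gamma(r(x))\|<\frac1{2+r(x)}\le\frac1{1+s(x)} .
$$

Hence, whether or not $\theta(x)<1$,

$$
\|q\|\le M\theta(x)+(1-\theta(x))\|Tx-T\gamma(r(x))\|<\rho(x).
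$$

It follows that

$$
\langle Tx+Bx,F(x)-x\rangle\le(\|q\|-\rho(x))\,\|x-F(x)\|<0 .
$$

Since $F(x)\in K$, the point $x$ does not solve $\mathrm{VI}(T+B,0)$.

*Step 4: the class of $B$.* Let $x_n\rightharpoonup x$ with $\inf_n\|x_n-x\|>0$ and $\langle Bx_n,x_n-x\rangle\to c$. As $B$ is bounded, it suffices to prove that $c\ge0$, and that $c>0$ if $\gamma$ is an escape path.

Write $r_n=r(x_n)$, and similarly $s_n,\theta_n,\rho_n$. By (10), $\langle Bx_n,x_n-x\rangle=b_n+b_n'$, where

$$
b_n=\rho_n\langle j(x_n-F(x_n)),x_n-x\rangle,\qquad
b_n'=-(1-\theta_n)\langle T\gamma(r_n),x_n-x\rangle .
$$

Pass to a subsequence such that $b_n\to b$, $b_n'\to b'$, and $r_n$ and $s_n$ converge in $[0,\infty]$. We may also assume that either $\theta_n=1$ for all $n$ or $\theta_n<1$ for all $n$.

We first show that $b'\ge0$. If $\theta_n=1$, then $b'=0$. If $\lim r_n<\infty$, then $T\gamma(r_n)$ converges in norm, and again $b'=0$. In the remaining case, (9) gives

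$$
\|x_n-\gamma(r_n)\|<\frac1{2+r_n}\to0 .
$$

So $\gamma(r_n)$ is a tail sequence with weak limit $x$, and

$$
\limsup_n\,\langle T\gamma(r_n),x_n-x\rangle\le0, \tag{11}
$$

with strict inequality if $\gamma$ is an escape path. Thus $b'\ge0$ in all cases.

Suppose that $\lim s_n<\infty$. Then $\inf_n\rho_n>0$, and $F(x_n)$ converges in norm to some $w$. We have

$$
\langle j(x_n-F(x_n)),x_n-x\rangle\ge\|x_n-F(x_n)\|-\|x-F(x_n)\| .
$$

The lower limit of the right-hand side is $\liminf_n\|x_n-w\|-\|x-w\|$. This is positive, by weak lower semicontinuity of the norm and Lemma 7(b). Hence $b>0$ and $c>0$.

Suppose finally that $s_n\to\infty$. By (9), $r_n\to\infty$ and $\theta_n=0$ for large $n$. Thus $\rho_n\to0$, so $b=0$, and (11) applies. It gives $c=b'\ge0$, with strict inequality if $\gamma$ is an escape path. □

We can now prove the main result.

**Theorem 16.** *Let $K$ be a nonempty bounded closed convex subset of a real reflexive Banach space $E$, and let $T:K\to E^*$ be bounded and continuous. In the following statements, $B$ ranges over bounded continuous mappings $K\to E^*$ and $f$ ranges over $\Gamma(K)$.*

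(a) *$\mathrm{VI}(T+B,f)$ is solvable for all $f$ and all $B$ of class $(S_+)$ if and only if $T$ is pathwise of class $(P)$.*

(b) *$\mathrm{VI}(T+B,f)$ is solvable for all $f$ and all $B$ of class $(P)$ if and only if $T$ is pathwise of class $(S_+)$.*

(c) *If $T$ is of type $(M)$, then $\mathrm{VI}(T+B,f)$ is solvable for all $f$ and all pseudomonotone $B$ if and only if $T$ is pathwise pseudomonotone.*

*The three equivalences remain true if only $f=0$ is used.*

*Proof.* Sufficiency is Corollary 12. We prove necessity using only $f=0$.

(a) If $T$ is not pathwise of class $(P)$, it has an escape path by Remark 9(2). Since $T$ is bounded, this path has no norm-convergent tail sequence. Theorem 15 gives a mapping $B$ of class $(S_+)$ for which there is no solution.

(b) If $T$ is not pathwise of class $(S_+)$, it has a nonpositive path with no norm-convergent tail sequence. Theorem 15 gives a mapping $B$ of class $(P)$ for which there is no solution.

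(c) Bounded continuous mappings of class $(S_+)$ are pseudomonotone. So $T$ is pathwise of class $(P)$ by (a), and pathwise pseudomonotone by Remark 9(3). □

**Corollary 17.** *Let $K$ and $T$ be as in Theorem 16, and let $\eta:K\times K\to E$ satisfy the following conditions:*

(a) *for each $x\in K$, $\eta(x,x)=0$ and $y\mapsto\langle Tx,\eta(y,x)\rangle$ is convex;*

(b) *there is a bounded norm-continuous map $\Lambda$ from $K$ into the bounded linear operators on $E$ such that*

$$
\lim_{t\to0^+}\frac{\eta(x+t(y-x),x)}{t}=\Lambda(x)(y-x),\quad\forall x,y\in K .
$$

*Put $Gx=\Lambda(x)^*Tx$. Then Theorem 16 holds for the variational-like problem*

$$
\text{find } x\in\operatorname{dom}f \text{ such that } \langle Tx,\eta(y,x)\rangle+\langle Bx,y-x\rangle+f(y)-f(x)\ge0,\quad\forall y\in K, \tag{12}
$$

*with the pathwise conditions and type $(M)$ referring to $G$.*

*Proof.* The mapping $G$ is bounded and continuous. By (a) and (b), $\langle Tx,\eta(y,x)\rangle\ge\langle Gx,y-x\rangle$. So every solution of $\mathrm{VI}(G+B,f)$ solves (12).

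Conversely, let $x$ solve (12). Test with $x+t(y-x)$, use the convexity of $f$, divide by $t$, and let $t\to0^+$. This shows that $x$ solves $\mathrm{VI}(G+B,f)$. Now apply Theorem 16 to $G$. □

*Remark 18.* The necessity in Theorem 16 depends on the freedom to choose $B$. We do not characterize the mappings $T$ for which $\mathrm{VI}(T,f)$ is solvable when only $f$ varies. Nor do we claim necessity in part (c) without type $(M)$.

## 5. Variational Inequality Problems with Mappings That Are Not Pseudomonotone

The following criterion shows that the pathwise conditions can be verified piece by piece.

**Proposition 19.** *Let $\{O_k\}$ be a family of pairwise disjoint subsets of $K$, relatively open in the norm topology, and let $O_*=K\setminus\bigcup_kO_k$. Fix one of the conclusions (3), (4), (5). Suppose that (2) implies this conclusion for every weakly convergent sequence whose terms all lie in $O_*$, or all lie in a single $O_k$. Then $T$ satisfies the corresponding pathwise condition.*

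*Proof.* If a path visits $O_*$ at arbitrarily large times, it has a tail sequence in $O_*$. Otherwise it eventually stays in $\bigcup_kO_k$, and hence, by connectedness, in a single $O_k$. It then has a tail sequence in that set. If the path is nonpositive, the sequence so obtained satisfies (2), and therefore the conclusion. □

For $\kappa\ge0$, define $T_\kappa:\ell^2\to\ell^2$ by

$$
T_\kappa x=(1+\|x\|^2)x-\kappa x^3,
$$

where the cube is taken coordinatewise. This mapping is Lipschitz on bounded sets. We write $x(k)$ for the coordinates of $x$ and $e_n$ for the unit vectors.

**Theorem 20.** *The following statements hold.*

(a) *$T_\kappa$ is pseudomonotone on $\ell^2$ if and only if $\kappa\le1$.*

(b) *Let $\kappa\le2$, and let $K\subset\ell^2$ be nonempty, bounded, closed and convex. Then $\mathrm{VI}(T_\kappa+B,f)$ is solvable for every $f\in\Gamma(K)$ and every bounded demicontinuous $B$ of class $(P)$.*

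(c) *Let $\kappa>2$, and let $K=\{x:\|x\|\le R\}$ with $R^2>2/(\kappa-2)$. Then there is a bounded continuous $B$ of class $(S_+)$ such that $\mathrm{VI}(T_\kappa+B,0)$ has no solution.*

*Proof.* Let $x_n\rightharpoonup x$ and $z_n=x_n-x$. The sequence $(z_n)$ is bounded and tends to zero coordinatewise, so $\sum_k|x(k)||z_n(k)|\to0$. Consequently,

$$
\langle T_\kappa x_n,z_n\rangle=\sum_k\big(1+\|x_n\|^2-\kappa x_n(k)^2\big)z_n(k)^2+o(1). \tag{13}
$$

(a) If $\kappa\le1$, every coefficient in (13) is at least $1$. So $T_\kappa$ is of class $(S_+)$, and hence pseudomonotone. If $\kappa>1$ and $R^2>1/(\kappa-1)$, then $Re_n\rightharpoonup0$ and

$$
\langle T_\kappa(Re_n),Re_n\rangle=R^2\big(1-(\kappa-1)R^2\big)<0 .
$$

So $T_\kappa$ is not even of class $(P)$.

(b) The sets $O_k=\{x\in K:2x(k)^2>\|x\|^2\}$ are relatively open and pairwise disjoint. For a sequence in $O_*$, every coefficient in (13) is at least $1$. For a sequence in a fixed $O_k$, this holds for every coefficient except possibly the $k$th, and $z_n(k)\to0$. In both cases

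$$
\langle T_\kappa x_n,z_n\rangle\ge\|z_n\|^2+o(1),
$$

so (2) implies (3). By Proposition 19, $T_\kappa$ is pathwise of class $(S_+)$. Now apply Corollary 12(b).

(c) For $n=0,1,\dots$ and $0\le t\le1$, put

$$
\gamma(n+t)=R\Big(\cos\frac{\pi t}2\,e_{n+1}+\sin\frac{\pi t}2\,e_{n+2}\Big).
$$

This path tends weakly to $0$. Since $\cos^4+\sin^4\ge\frac12$, we have for all $t\ge0$

$$
\langle T_\kappa\gamma(t),\gamma(t)\rangle\le R^2\Big(1-\frac{\kappa-2}{2}R^2\Big)<0 .
$$

Thus $\gamma$ is an escape path, and Theorem 15 applies. □

*Remark 21.* For $1<\kappa\le2$, all mixed variational inequalities for $T_\kappa$ on bounded closed convex sets are solvable, although $T_\kappa$ is not pseudomonotone. Hence the characterization in [7] fails for cubic polynomial mappings. On a large ball, $T_\kappa$ is weakly relaxed $\alpha$-monotone by Remark 4, but Lemma 5 shows that no weakly lower semicontinuous $\alpha$ can be used.

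The same phenomenon occurs for differential operators.

*Example 22.* Let $E=H^1(\mathbb R)$, with $\|u\|^2=\int(u'^2+u^2)$. Fix $L>0$ with $\tau:=\tanh(L/2)>1/\sqrt2$. Consider the Schrödinger operator with periodic point nonlinearities,

$$
\langle Tu,v\rangle=\int_{\mathbb R}(u'v'+uv)-\sum_{k\in\mathbb Z}u(kL)^3v(kL),
$$

on $K=\{u:\|u\|\le R\}$, where $2<R\le2\sqrt2\,\tau$.

The minimum of $\int_0^{L/2}(u'^2+u^2)$ subject to $u(0)=1$ is $\tau$. Summing over half-periods gives

$$
\|u\|^2\ge2\tau\sum_ku(kL)^2 . \tag{14}
$$

It follows that $T$ is bounded, continuous and weakly sequentially continuous. In particular, it is of type $(M)$.

The functions $u_n(\xi)=(R/\sqrt2)e^{-|\xi-nL|}$ lie in $K$ and tend weakly to $0$. They satisfy $\langle Tu_n,u_n\rangle\le R^2-R^4/4<0$. So $T$ is not pseudomonotone on $K$.

On the other hand, (14) and $R^2\le8\tau^2$ show that the relatively open sets $O_k=\{u\in K:u(kL)^2>2\tau\}$ are pairwise disjoint. If $u_n\rightharpoonup u$ and $z_n=u_n-u$, then (14) and the computation leading to (13) give

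$$
\langle Tu_n,z_n\rangle\ge\sum_k\big(2\tau-u_n(kL)^2\big)z_n(kL)^2+o(1).
$$

The lower limit of the right-hand side is nonnegative for sequences in $O_*$ or in a single $O_k$. By Proposition 19 and Remark 9(3), $T$ is pathwise pseudomonotone. Hence $\mathrm{VI}(T+B,f)$ is solvable for every $f\in\Gamma(K)$ and every bounded demicontinuous pseudomonotone $B$. In particular, every obstacle problem for $T$ with a nonempty closed convex admissible set in $K$ has a solution, for every load in $E^*$.
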